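# The Cost of Learning Gaussian Mixtures One Projection at a Time

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that a population follows a Gaussian mixture model (GMM) with k components in d dimensions, and that each individual can be measured only once. We may record a height, a weight, or any other single linear combination of the d attributes. How many individuals are needed to recover the components?

Kalai, Moitra and Valiant [12] showed how to rebuild a high-dimensional GMM from estimates of its one-dimensional projections. Their sample bound grows as $d^{c_k}$, with an unspecified exponent $c_k$. This paper determines how small that exponent can be for any algorithm that sees one projection of each sample.

Fix k, the accuracy, a lower bound on the condition number, and bounds on the means and on the eigenvalues of the covariances. If the directions are chosen in advance, the worst-case number of samples is $\Theta(d^{4k-2})$ for every $k\ge2$. If they may depend on earlier observations, it is $d^{2k}$, up to a factor $O(\log^2 d)$, for every $k\ge3$. Adaptivity therefore saves almost a square root, and no more. Our results concern the number of samples, not the running time.

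### 1.1 Our approach

The two exponents come from two different counts of moments. It takes $4k-2$ moments to tell two mixtures of k Gaussians apart, but only $2k$ to tell such a mixture from a single Gaussian. A random direction shrinks the means by a factor $\sqrt d$, so a discrepancy in the jth moment costs $d^j$ samples to see. This gives the lower bounds.

To match the adaptive lower bound, we must spend only $2k$ moments on locating the parameters, and use the remaining moments only in well-chosen directions. There are two obstacles.

First, a good direction need not exist. Two covariances can differ by 1 in Frobenius norm and by only $d^{-1/2}$ in every direction. A sharp one-dimensional identifiability bound shows that this case costs $d^{2k-1}$ samples, which is just affordable.

Second, covariances can differ by as much as $\sqrt d$ in Frobenius norm. Such differences swamp the signal of a hidden mean, and we cannot remove them by clustering, since we never see a whole sample. We instead contract the moment tensors against vectors chosen so that these large terms cancel exactly.

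Section 3 gives a simple algorithm for the case in which a low-dimensional space containing the parameters is available. Section 4 proves the identifiability bounds, Section 5 finds the space, and Section 6 proves the lower bounds.

## 2. MODEL AND RESULTS

Write $F=\sum_a w_aF_a$ with $F_a=\mathcal N(\mu_a,\Sigma_a)$. As in [12], the condition number $\kappa(F)$ is the smallest of the weights $w_a$ and the pairwise statistical distances $D_{tv}(F_a,F_b)$. Let $\mathcal C(d,k,B,\kappa)$ be the class of d-dimensional GMMs with at most k components such that
$$\kappa(F)\ge\kappa,\qquad |\mu_a|\le B,\qquad B^{-1}I\preceq\Sigma_a\preceq BI .$$
An estimate is *ε-accurate* if its components can be matched bijectively with those of F so that matched weights differ by at most ε and matched components are within statistical distance ε.

**DEFINITION 1.** *At step t, a* projection algorithm *chooses a vector $v_t$ and observes $\langle v_t,X_t\rangle$, where $X_t$ is a fresh sample from F. The choice may depend on random coins and on earlier observations. The algorithm is* nonadaptive *if it chooses all the $v_t$ before the first observation.*

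**THEOREM 1.** *For every $k\ge2$ there are $B,\kappa,\epsilon,c>0$ such that the following holds for all large d. Suppose a projection algorithm uses n samples and, for every $F\in\mathcal C(d,k,B,\kappa)$, returns an ε-accurate estimate with probability at least 2/3. Then $n\ge c\,d^{2k}$. If the algorithm is nonadaptive, then $n\ge c\,d^{4k-2}$.*

*Both bounds hold even if F is promised to have exactly k components, mean 0 and covariance I. If each step reveals an ℓ-dimensional projection, they hold with $d/\ell$ in place of d.*

**THEOREM 2.** *For all $k\ge2$, $B\ge1$ and $\kappa,\epsilon>0$ there is a constant C such that, for every $d\ge2$, the following exist:*

- *an adaptive projection algorithm using $C(d^{2k}\log^2d+d^6)$ samples;*
- *a nonadaptive projection algorithm using $C\,d^{4k-2}$ samples.*

*Each is given $k,B,\kappa,\epsilon$ and, for every $F\in\mathcal C(d,k,B,\kappa)$, returns an ε-accurate estimate with probability at least 2/3.*

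**Notation.** For matrices and tensors, $\|\cdot\|$ is the Frobenius norm. The orthogonal projection onto a subspace E is $P_E$. Constants in $O(\cdot)$ never depend on d. "With high probability" means with failure probability below any prescribed constant, at the price of larger constants.

A component is a point $\theta=(\mu,\Sigma)$, with $\|\theta\|^2=|\mu|^2+\|\Sigma\|^2$. For components of mixtures in $\mathcal C$, Pinsker's inequality gives $D_{tv}\le O(\|\theta-\theta'\|)$. It therefore suffices to learn the $\theta_a$ in this norm, and distinct components are $\Omega(1)$ apart.

### 2.1 Interpretation

The simple high-dimensional algorithm of [12] uses one sample set for all of its $O(d^2)$ directions. Its analysis, however, treats the directions separately, and is unchanged if each receives its own batch of samples. In that form it is a nonadaptive projection algorithm. By Theorem 1, no better choice of directions, one-dimensional learner or labeling rule can bring its cost below order $d^{4k-2}$.

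With whole samples, $\tilde O(d^2)$ suffice for every fixed k, by density estimation [1] and dimension-free identifiability [3]. The growth of the exponent with k is thus a cost of projecting.

### 2.2 History and related work

The projection method was developed in [11, 13], and Hardt and Price [10] found the optimal dependence on the accuracy for two components. Fraiman, Moreno and Ransford [8] bound the number of *exact* projections that determine a GMM. Estimating a single covariance from a few projections per sample is studied in [2]. We know of no earlier determination of either exponent in Theorems 1 and 2.

The adaptive hard instance is the hidden-direction mixture of Diakonikolas, Kane and Stewart [6], who used it to prove a $d^{\Omega(k)}$ statistical query bound. The principle that a hidden direction of degree p costs $d^p$ adaptive queries is known from polynomial and ridge bandits [14, 15]. The main work here is to show that no mixture in $\mathcal C$ is substantially harder.

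We borrow the noisy power method [9, 14], random contractions of moment tensors [3], and the plan of finding a subspace and then fitting its projections [7]. Inverse bounds for univariate mixtures with unequal variances are the subject of [16, 17]. We prove the form we need, Theorem 3, and do not claim it as new.

## 3. A SIMPLE ALGORITHM

In this section we assume a subroutine $\mathrm{SPAN}(\zeta)$, which is built in Section 5.

**PROPOSITION 1.** *Let $k\ge2$ and $\zeta>0$. With high probability, $\mathrm{SPAN}(\zeta)$ returns a space $E=M\times\mathcal W$ of dimension $O(1)$ such that every $\theta_a$ is within ζ of E. Here M consists of vectors and $\mathcal W$ of symmetric matrices. The subroutine uses $O(d^{2k}\log^2d+d^6)$ adaptive projections, or $O(d^{2k+1}\log^2d+d^6)$ nonadaptive ones.*

### 3.1 A one-dimensional algorithm

For $\theta=(\mu,A)$ and $g\in\mathbb R^d$, put $\theta[g]=(g\cdot\mu,\ g^TAg)$, and give $\mathbb R^2$ the maximum norm. Let $\nu=\sum_aw_a\delta_{\theta_a}$, and let $\nu[g]$ be its image under $\theta\mapsto\theta[g]$.

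Call two distributions on $\mathbb R^2$ *τ-close* if they have a coupling in which the two points are more than τ apart with probability at most τ. Closeness satisfies the triangle inequality.

**THEOREM 3.** *For all k, B and $\omega>0$ there is $c>0$ with the following property. Let $0<r\le1$. Take two univariate GMMs with at most k components, means in $[-B,B]$ and variances in $[0,B]$. Suppose their first $4k-2$ moments differ by at most $c\,r^{4k-2}$. Then their components can be coupled so that, with probability at least $1-\omega$, the means differ by at most r and the variances by at most $r^2$.*

Let $|g|^2\le\Lambda$, where $\Lambda\ge1$, and let $\tau\le1$ be a constant. Estimate the first $4k-2$ moments of $\langle g,X\rangle/\sqrt\Lambda$, fit the closest mixture in the range of Theorem 3, and undo the scaling. Apply the theorem with $r=\tau/\sqrt\Lambda$ and $\omega=\tau$. With high probability,
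$$O(\Lambda^{4k-2})\text{ samples give an estimate }\hat\nu_g\text{ that is τ-close to }\nu[g].\tag{1}$$

### 3.2 A high-dimensional algorithm

Let $E_1=M_1\times\mathcal W_1$ be an output of SPAN. In the nonadaptive case we draw directions $g\sim\mathcal N(0,I)$.

In the adaptive case, take orthonormal bases $(m_i)$ of $M_1$ and $(A_i)$ of $\mathcal W_1$. List as $C_1,C_2,\dots$ the matrices $m_im_i^T$ and the positive and negative parts $A_i^\pm$ of each $A_i$. These are positive semidefinite, with norm at most 1 and hence trace at most $\sqrt d$. We draw
$$g=\sum_j\xi_jC_j^{1/2}h_j,$$
where the $\xi_j$ are independent standard Gaussian scalars and the $h_j$ are independent standard Gaussian vectors.

Let $E_2$ be any space containing $E_1$ and $(0,I)$. Both distributions have the following three properties.

**(a)** If $P_{E_1}\theta\ne0$, then $\Pr\big(|\theta[g]|\le t\|P_{E_1}\theta\|\big)\le C_0t^{1/4}$, where $C_0$ is absolute.

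**(b)** If $\theta\perp E_2$, then $\mathbb E|\theta[g]|^2=O(\|\theta\|^2)$, with a constant depending only on $\dim E_1$.

**(c)** $\mathbb E|g|^2$ is $O(\sqrt d)$ in the adaptive case and d in the nonadaptive case.

To check these in the adaptive case, note that given ξ we have $g\sim\mathcal N(0,C)$ with $C=\sum_j\xi_j^2C_j$. This gives (c). It also gives (b), because $\mathbb E[(g^TAg)^2\mid\xi]\le3\|C\|^2\|A\|^2$ and $\mathbb E[(g\cdot\mu)^2\mid\xi]\le\|C\||\mu|^2$.

For (a), the conditional mean of $g^TAg$ has variance $2\sum_j\langle C_j,A\rangle^2\ge\|P_{\mathcal W_1}A\|^2$, and $\mathbb E(g\cdot\mu)^2\ge|P_{M_1}\mu|^2$. Now use the Carbery–Wright inequality [5]: a nonzero polynomial f of degree at most 4 in independent Gaussians satisfies $\Pr(|f|\le t(\mathbb Ef^2)^{1/2})=O(t^{1/4})$, with an absolute constant.

In the nonadaptive case, use $\mathbb E(g^TAg)^2=2\|A\|^2+(\operatorname{tr}A)^2$ in the same way. In (b) the trace is zero.

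> **THE SIMPLE ALGORITHM**
>
> Constants $\zeta_1,\tau,\zeta_2,m$ are fixed below, in this order.
>
> - Let $E_1=\mathrm{SPAN}(\zeta_1)$. Let $E_2$ be the span of $E_1$, $(0,I)$ and $\mathrm{SPAN}(\zeta_2)$.
> - Draw m independent directions g, and compute each $\hat\nu_g$ by (1).
> - Return any mixture $\nu'$ in $\mathcal C$ whose components are within $\zeta_1$ of $E_1$, and for which $(P_{E_2}\nu')[g]$ is $2\tau$-close to $\hat\nu_g$ in at least 3/4 of the directions.

### 3.3 Performance of the simple algorithm

*Proof of Theorem 2.* Choose $\tau\le\zeta_1$ so that $C_0(4\tau/\zeta_1)^{1/4}\le1/(8k^2)$. By (b), choose $\zeta_2$ so that, with probability at least 7/8,
$$|(\theta_a-P_{E_2}\theta_a)[g]|\le\tau\quad\text{for all }a.$$
For large m, this holds in 3/4 of the directions with high probability. The true mixture then passes the test.

The sets $\{g:|\theta[g]|\le4\tau\}$, for $\theta\in E_2$, have VC dimension $O(\dim E_2)$. Indeed, each is cut out by four inequalities that are linear in θ. By (a) and uniform convergence, a large constant m ensures the following with high probability: every $\theta\in E_2$ with $\|P_{E_1}\theta\|\ge\zeta_1$ has $|\theta[g]|\le4\tau$ in at most a fraction $1/(4k^2)$ of the directions.

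Let $\nu'$ pass the test. Then $(P_{E_2}\nu)[g]$ and $(P_{E_2}\nu')[g]$ are $4\tau$-close in at least half of the directions. Call a pair $(\theta_a,\theta'_b)$ *far* if $\|P_{E_1}(\theta_a-\theta'_b)\|\ge\zeta_1$. There are at most $k^2$ pairs. So in one of these directions every far pair, after projection to $E_2$, is more than $4\tau$ apart. The coupling for that direction puts mass at most $4\tau$ on far pairs.

Every pair that is not far satisfies $\|\theta_a-\theta'_b\|\le3\zeta_1$. For small $\zeta_1$ these pairs form a matching, because the components of each mixture are separated. The matching is perfect because $4\tau<\kappa$, and matched weights differ by at most $4\tau$. So a small enough $\zeta_1$ gives accuracy ε.

By (1) and (c), the m directions cost $O(d^{2k-1})$ samples adaptively and $O(d^{4k-2})$ nonadaptively. Add the cost in Proposition 1, noting that $2k+1<4k-2$ and $6\le4k-2$. ∎

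## 4. ROBUST IDENTIFIABILITY AT EVERY SCALE

### 4.1 Zero crossings and moments

We use three facts.

1. A nonzero linear combination of N univariate Gaussian densities changes sign at most $2N-2$ times [11]. The case of equal variances follows from that of distinct variances, since sign changes survive small perturbations.
2. A nonzero, continuous, rapidly decreasing function with at most j sign changes has a nonzero moment of order at most j. To see this, integrate it against a polynomial of the same sign.
3. Functions $P(t)e^{\mu t+vt^2/2}$, with nonzero polynomials P and distinct pairs $(\mu,v)$, are linearly independent. This follows by comparing growth as $t\to+\infty$.

We allow $v<0$, and define *formal moments* as the derivatives of $e^{\mu t+vt^2/2}$ at 0. Multiplying a sum of such terms by $e^{Ct^2}$, for large C, makes all variances positive. It does not change the order of vanishing at $t=0$.

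**LEMMA 4.** *For all $k,\kappa,K,\eta>0$ there is $\tau>0$ with the following property. Take a mixture of at most k terms with weights at least κ and $|\mu_a|,|v_a|\le K$. If its formal moments of orders $1,\dots,2k$ are at most τ in absolute value, then $|\mu_a|,|v_a|\le\eta$ for every a.*

*Proof.* By compactness, it suffices to show that all parameters vanish when these moments do. The function $\sum_aw_ae^{\mu_at+v_at^2/2}-1$ has at most $k+1$ terms, and its moments of orders $0,\dots,2k$ vanish. By facts 1 and 2 it is zero. Fact 3 and the positivity of the weights finish the proof. ∎

### 4.2 Rescaling a cluster

Consider sums
$$\Phi(t,s)=\sum_ac_a(s)\,e^{\mu_a(s)t+v_a(s)t^2/2}$$
of at most $2k$ terms, with real parameters analytic near $s=0$. Let $\operatorname{ord}\Phi$ be the least power of s whose coefficient is a nonzero function of t.

**LEMMA 5.** *If $\Phi\not\equiv0$, then for some $j\le4k-2$ the coefficient of $t^j$ has order exactly $\operatorname{ord}\Phi$ in s.*

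*Proof.* We may assume that all $v_a(0)>0$. Let $f_s$ be the corresponding combination of densities, and put $\alpha=\operatorname{ord}\Phi$. Then $f_s/s^\alpha$ converges pointwise to a nonzero sum f of polynomials times Gaussians. The moment generating function of f is the leading coefficient of Φ. By fact 1 each $f_s$, and therefore f, has at most $4k-2$ sign changes. Apply fact 2. ∎

*Proof of Theorem 3.* Suppose that no c works. The counterexamples, recorded together with r and $c\in(0,1]$, form a bounded semialgebraic set whose closure contains a point with $c=0$. The curve selection lemma [4] says that any point in the closure of a semialgebraic set is the endpoint of an analytic arc lying in the set. Take such an arc, with parameter s, and let Φ be the difference of the two moment generating functions.

Replacing s by $s^2$, we may assume that every nonzero difference $v_a-v_b$ has even order. Let λ be the order of $r(s)$. Call a and b *equivalent at scale λ* if
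$$\mu_a-\mu_b=o(s^\lambda)\quad\text{and}\quad v_a-v_b=o(s^{2\lambda}).$$
If $\sum_{a\in S}c_a(0)=0$ for every class S, then the required coupling exists for small s. So some class S has nonzero limiting mass.

We show by induction on λ that the existence of such a class implies
$$\operatorname{ord}\Phi\le(4k-2)\lambda.\tag{2}$$
Let G consist of the terms whose mean and variance at $s=0$ agree with those of S, and let $\Phi_G$ be their sum. Fact 3 gives $\operatorname{ord}\Phi\le\operatorname{ord}\Phi_G$. If $\lambda=0$, then $G=S$ and $\operatorname{ord}\Phi_G=0$.

If $\lambda>0$, fix $b\in S$ and write
$$\Phi_G(t,s)=e^{\mu_bt+v_bt^2/2}\,\Psi(st,s).$$
The parameters of Ψ are $(\mu_a-\mu_b)/s$ and $(v_a-v_b)/s^2$. They are analytic, their variance differences still have even order, and S is a class at scale $\lambda-1$. Lemma 5, applied to Ψ, gives $\operatorname{ord}\Phi_G\le\operatorname{ord}\Psi+4k-2$. This proves (2).

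By (2) and Lemma 5, some moment of order at most $4k-2$ differs by $\Omega(r(s)^{4k-2})$ along the arc. This contradicts $c(s)\to0$. ∎

## 5. THE FULL ALGORITHM

It remains to prove Proposition 1. Each estimate below uses fresh samples.

> **THE SPAN ALGORITHM**
>
> - From the fourth moments, find a space $\mathcal Q$ containing the large parts of the covariances.
> - Form random contractions of the moment tensors of orders $2,\dots,2k$ in which those parts cancel.
> - Find their large eigendirections by power iteration. Let M be the span of these and of the estimated mean.
> - Let $\mathcal W$ be spanned by $\mathcal Q$, the matrices supported on M, and estimates of the fourth-order contractions.

### 5.1 Moments from one projection

Let $T_p=\mathbb EX^{\otimes p}$, viewed as a multilinear form.

**LEMMA 6.** *Let $p=q+f\le2k$, and fix vectors $y_1,\dots,y_q$. One projection yields an unbiased estimator Z of the order-f tensor $T_p(y_1,\dots,y_q,\cdot,\dots,\cdot)$ such that, for every tensor S,*
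$$\mathbb E\langle Z,S\rangle^2=O\Big(d^f\,\|S\|^2\prod_i|y_i|^2\Big).$$
*The distribution of the direction depends only on p and the $y_i$.*

*Proof.* Assume $|y_i|=1$. Take independent random signs $\xi_i$ and standard Gaussian vectors $h_j$. Query $v=\sum_{i\le q}\xi_iy_i+d^{-1/2}\sum_{j\le f}h_j$, and put
$$Z=\frac{d^{f/2}}{p!}\,\langle v,X\rangle^p\,\xi_1\cdots\xi_q\;h_1\otimes\cdots\otimes h_f.$$
In the expansion of $\langle v,X\rangle^p$, only terms that are odd in each of the p summands of v contribute to $\mathbb EZ$. These terms use each summand exactly once, so Z is unbiased.

The second moment bound follows from Cauchy–Schwarz. Indeed, $\mathbb E\langle v,X\rangle^{4p}=O(1)$, and Gaussian hypercontractivity gives $\mathbb E\langle h_1\otimes\cdots\otimes h_f,S\rangle^4=O(\|S\|^4)$. ∎

### 5.2 The large parts of the covariances

**LEMMA 7.** *Fix any positive function $\gamma(\cdot)$. With high probability, $O(d^6)$ nonadaptive projections yield a space $\mathcal Q$ of symmetric matrices, of dimension at most k, and a number K from a fixed list of $k+1$ constants, such that:*

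- *each $R_a=\Sigma_a-P_{\mathcal Q}\Sigma_a$ has $\|R_a\|\le K$;*
- *each $Q\in\mathcal Q$ has $\|Q\|_{op}\le\gamma(K)\|Q\|$.*

*Proof.* On symmetric matrices, consider the quadratic form
$$\mathcal T(A)=\mathbb E(X^TAX)^2=\sum_aw_a\Big[\langle\Sigma_a+\mu_a\mu_a^T,A\rangle^2+2\operatorname{tr}(\Sigma_aA\Sigma_aA)+4\mu_a^TA\Sigma_aA\mu_a\Big].\tag{3}$$
The last two terms are nonnegative and $O(\|A\|^2)$. So all but k eigenvalues of $\mathcal T$ are $O(1)$.

Take a 1/4-net of the unit sphere, of size $e^{O(d^2)}$. By Lemma 6, the median of $O(d^2)$ averages, each of $O(d^4)$ projections, estimates $\mathcal T$ to within 1 on the whole net. Any quadratic form within 1 of these estimates is within 4 of $\mathcal T$ in operator norm. Let $\mathcal Q$ be spanned by the top k eigenvectors of such a form, or by all of them if there are fewer.

Every unit $A\perp\mathcal Q$ has $\mathcal T(A)=O(1)$. Since $w_a\ge\kappa$, this gives $\|R_a\|\le K_0$ for a constant $K_0$.

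Now suppose that the first conclusion holds with a bound K, and the second fails. Then some unit vector x has $\|Q'\|>\gamma(K)$, where $Q'=P_{\mathcal Q}(xx^T)$. On the other hand,
$$|\langle\Sigma_a,Q'\rangle|=|x^T(\Sigma_a-R_a)x|\le B+K.$$
Replace $\mathcal Q$ by the orthogonal complement of $Q'$ within it, and K by $K+(B+K)/\gamma(K)$. This preserves the first conclusion, and it can happen at most k times. ∎

Wick's formula writes $T_p(x_1,\dots,x_p)$ as a weighted sum over components a and partial matchings of the p slots. A matched pair contributes $x_i^T\Sigma_ax_j$, and an unmatched slot contributes $\mu_a\cdot x_i$.

Let $T_p^R$ be the same expression with $R_a$ in place of $\Sigma_a$. Its norm is bounded independently of d.

### 5.3 Cancelling the large parts

Write $\gamma=\gamma(K)$. Fix $2\le p\le2k$, put $q=p-2$, and draw independent $z_1,\dots,z_q\sim\mathcal N(0,I)$. Starting from $L_0=\{0\}$, define
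$$g_i=z_i-P_{L_{i-1}}z_i,\qquad L_i=\operatorname{span}\{Qg_j:Q\in\mathcal Q,\ j\le i\}.$$
Put
$$\Pi=I-P_{L_q},\qquad H'=\Pi\,T_p(g_1,\dots,g_q,\cdot,\cdot)\,\Pi,\qquad H=H'-P_{\Pi\mathcal Q\Pi}H'.$$

**LEMMA 8.** *Let $H^*=T_p^R(z_1,\dots,z_q,\cdot,\cdot)$. For small enough γ, with high probability, $|z_i-g_i|=O(1)$ for all i and $\|H-H^*\|=O(\gamma)$. The constants may depend on K, but not on γ.*

*Proof.* For $Q\in\mathcal Q$ we have $g_i^TQg_j=0$ when $i\ne j$, and $\Pi Qg_i=0$. So in Wick's formula for $H'$, we may replace $\Sigma_a$ by $R_a$ in every pair except the pair of free slots. Replacing it there changes $H'$ by an element of $\Pi\mathcal Q\Pi$. Hence, exactly,
$$H=H_0-P_{\Pi\mathcal Q\Pi}H_0,\qquad\text{where }H_0=\Pi\,T_p^R(g_1,\dots,g_q,\cdot,\cdot)\,\Pi.$$

The probabilistic bounds that follow all come from second moments. Since $z_i$ is independent of $L_{i-1}$, which has bounded dimension, $|z_i-g_i|=O(1)$.

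Let $(Q_b)$ be an orthonormal basis of $\mathcal Q$. Then $|Q_bg_i-Q_bz_i|=O(\gamma)$. Also $\operatorname{tr}(Q_bQ_{b'})=\delta_{bb'}$ and $\|Q_bQ_{b'}\|\le\gamma$. So the Gram matrix of the vectors $Q_bz_i$ is $I+O(\gamma)$. The same holds for the vectors $Q_bg_i$, which span $L_q$.

The quantities $\mu_a\cdot z_i$, $|R_az_i|$ and $z_i^TR_az_j$ for $i\ne j$ are $O(1)$. Moreover, for all i and j,
$$|\mu_a\cdot Q_bz_i|,\quad|R_aQ_bz_i|,\quad|z_j^TR_aQ_bz_i|\quad\text{are }O(\gamma).$$
When $i=j$, the last bound uses $\langle R_a,Q_b\rangle=0$. These bounds remain true with $Q_bg_i$ in place of $Q_bz_i$. Therefore every $x\in L_q$ satisfies
$$|\mu_a\cdot x|+|R_ax|+|z_j^TR_ax|=O(\gamma|x|).$$
It follows that replacing $g_i$ by $z_i$, and Π by I, changes each factor in Wick's formula for $H_0$ by $O(\gamma)$. Thus $\|H_0-H^*\|=O(\gamma)$.

Finally, $H^*$ is a bounded combination of the matrices $R_a$, which are orthogonal to $\mathcal Q$, and of boundedly many bounded rank-one matrices. So $\langle H^*,Q\rangle=O(\gamma)$ for every unit $Q\in\mathcal Q$. Since also $\|\Pi Q\Pi-Q\|=O(\gamma)$, we obtain $\|P_{\Pi\mathcal Q\Pi}H_0\|=O(\gamma)$. ∎

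For a symmetric matrix A, let $T_p^R(A)$ be the contraction of $T_p^R$ with A in its last two slots. Then $\mathbb E\langle H^*,A\rangle^2=\|T_p^R(A)\|^2$, and $\mathbb E\|H^*\|^4=O(1)$. The average of J independent copies of $H^*\otimes H^*$ is therefore within $O(J^{-1/2})$ of its mean, with high probability.

Given $\tau>0$, choose J large and then γ small. By Lemma 8, J independent copies $H_1,\dots,H_J$ of H have bounded norms and satisfy, with high probability,
$$\|T_p^R(A)\|\le\max_i|\langle H_i,A\rangle|+\tau\qquad\text{for all symmetric }A\text{ with }\|A\|=1.\tag{4}$$

**Access to these matrices.** Expand each $g_i$ as $z_i+(g_i-z_i)$. In Lemma 6, put the $z_i$ in fixed slots, where $|z_i|^2=O(d)$, and apply the bounded corrections $g_i-z_i$ to free slots. Then $O(1)$ projections give an unbiased estimator of $H'$ with variance $O(d^p)$ against every unit test matrix. The directions depend only on the $z_i$, so they can be chosen in advance. This has three consequences.

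- With $O(d^{p+2})$ nonadaptive projections, we can estimate H to within τ.
- With $O(d^p)$ nonadaptive projections, we can estimate $P_{\Pi\mathcal Q\Pi}H'$ to within τ. Let $\bar H$ be $H'$ minus this known estimate, so that $\|\bar H-H\|\le\tau$.
- For a unit vector y, we can estimate $\bar Hy$ without bias. The variance in each direction is $O(d^p)$ per projection nonadaptively. It is $O(d^{p-1})$ adaptively, by putting the $g_i$ and $\Pi y$ in fixed slots.

### 5.4 Learning the directions of the means

**LEMMA 9.** *With high probability, we can find a space M of dimension $O(1)$ with $\|P_{M^\perp}\bar HP_{M^\perp}\|_{op}\le\tau$. This takes $O(d^p\log^2d)$ adaptive projections, or $O(d^{p+1}\log^2d)$ nonadaptive ones.*

*Proof.* Start with $M=\{0\}$, and let δ be a small constant. In each round put $G=P_{M^\perp}\bar HP_{M^\perp}$, and pick a uniformly random unit vector $y\in M^\perp$. Repeat the following $\lceil\log_2(\sqrt d/\delta)\rceil+1$ times.

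Compute an estimate $\hat y=Gy+\xi$ lying in $M^\perp$. If $|\hat y|>3\tau/8$, add y to M and begin a new round. Otherwise replace y by $\hat y/|\hat y|$.

Stop if a round adds nothing, if $\hat y=0$, or if $M=\mathbb R^d$.

Use $O(d^p\log d)$ adaptive projections per product, or d times as many nonadaptive ones. The variance of ξ in each direction is then at most $c/(d\log d)$, for a constant c as small as we wish. Let e be a unit eigenvector of G whose eigenvalue is largest in absolute value. By Chebyshev's inequality, with high probability,
$$|\xi|\le\tau/8\quad\text{and}\quad|\xi\cdot e|\le\tau\delta/(4\sqrt d)$$
throughout any prescribed constant number of rounds. For small δ, each of these rounds also starts with $|y\cdot e|\ge\delta/\sqrt d$.

An added vector has $|Gy|\ge\tau/4$, so it lowers $\|G\|^2$ by at least $\tau^2/16$. Since $\|\bar H\|=O(1)$, there are $O(1)$ rounds.

Suppose that $\|G\|_{op}>\tau$. Then $|\hat y\cdot e|\ge\frac34\tau|y\cdot e|$, so every step that adds nothing at least doubles $|y\cdot e|$. This cannot continue for a whole round. Hence the procedure stops only when $\|G\|_{op}\le\tau$. ∎

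Let M be the sum of these spaces over all $2\le p\le2k$ and all J copies. Add to M an estimate of $T_1$ with error at most τ, which costs $O(d^2)$ projections. By (4), every unit vector $u\perp M$ satisfies
$$|T_1(u)|\le\tau,\qquad\|T_p^R(uu^T)\|\le3\tau\quad(2\le p\le2k).$$

The numbers $T_p^R(u,\dots,u)$ are the formal moments of the mixture with parameters $(\mu_a\cdot u,\ u^TR_au)$. By Lemma 4, these parameters are as small as we wish when τ is small.

Moreover, for every unit vector x,
$$T_4^R(x,x,u,u)=2\sum_aw_a(x^TR_au)^2+O\Big(\max_a\big(|\mu_a\cdot u|+|u^TR_au|\big)\Big).$$
So for any $\eta>0$, a small enough $\tau\le\eta$ gives
$$|P_{M^\perp}\mu_a|\le\eta,\qquad\|R_aP_{M^\perp}\|_{op}\le\eta\qquad\text{for all }a.\tag{5}$$

### 5.5 Learning the span of the covariances

For $p=4$, estimate each $H_i$ to within τ, using $O(d^6)$ projections. Let $\mathcal W$ be spanned by these estimates, by $\mathcal Q$, and by all symmetric A with $A=P_MAP_M$.

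Let $A\perp\mathcal W$ have norm 1. By (4), $|\langle T_4^R,A\otimes A\rangle|\le2\tau$. This inner product is the right side of (3) with $R_a$ in place of $\Sigma_a$.

Since $P_MAP_M=0$, (5) gives
$$\|R_aAR_a\|\le2K\eta,\qquad|\mu_a^TA\mu_a|\le2B\eta,\qquad|P_MA\mu_a|\le\eta.$$
The last bound and (5) also give $|(A\mu_a)^TR_a(A\mu_a)|\le(B^2+BK)\eta$. Since $A\perp\mathcal Q$, we conclude that
$$\kappa\langle\Sigma_a,A\rangle^2=\kappa\langle R_a,A\rangle^2\le C(B,K)\,\eta.$$
For small η, this and (5) place every $\theta_a$ within ζ of $M\times\mathcal W$.

The choices are not circular. For each value of K, we choose η, then τ, then J, and then $\gamma(K)$. Lemma 7 is applied to the resulting function γ. It returns one of $k+1$ predetermined values of K, so all sample budgets can be fixed in advance. Adding the costs proves Proposition 1. ∎

## 6. THE EXPONENTS CANNOT BE LOWERED

Take weights $w_i$, numbers $x_i$, and numbers $y_i$ with $|y_i|\le1/8$. For a unit vector u and $0\le\rho\le1$, define
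$$F_u=\sum_iw_i\,\mathcal N(x_iu,\ I-y_iuu^T),\qquad G_\rho=\sum_iw_i\,\mathcal N(\rho x_i,\ 1-\rho^2y_i),$$
and put $\varphi(t)=\sum_iw_ie^{x_it-y_it^2/2}$.

The projection of $F_u$ onto a subspace V is $G_\rho$ along $P_Vu$, where $\rho=|P_Vu|$. On the rest of V it is an independent standard Gaussian. For uniformly random u and fixed V of dimension ℓ,
$$\mathbb E\rho^{2q}=O\big((\ell/d)^q\big).\tag{6}$$

**LEMMA 10.** *If two such families satisfy $\varphi(t)-\varphi'(t)=O(t^q)$ at 0, then $\mathrm{KL}(G_\rho\|G'_\rho)=O(\rho^{2q})$. Here the primes label the second family.*

*Proof.* The moment generating function of $G_\rho$ is $e^{t^2/2}\varphi(\rho t)$. So the derivatives in ρ of the density difference, of orders below q, vanish at $\rho=0$. All variances lie in $[7/8,9/8]$. Taylor's theorem and the formula for the density give
$$|G_\rho(x)-G'_\rho(x)|\le C\rho^qe^{-4x^2/9+C|x|},\qquad G'_\rho(x)\ge C^{-1}e^{-4x^2/7-C|x|}.$$
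Since $8/9>4/7$, we have $\int(G_\rho-G'_\rho)^2/G'_\rho=O(\rho^{2q})$. This integral bounds the divergence. ∎

*Proof of Theorem 1.* In both examples below, the weights, parameter bounds and pairwise statistical distances depend only on k. This determines B and κ.

**Directions chosen in advance.** For $0\le i\le2k-1$, put
$$x_i=0,\qquad y_i=\frac{2i-2k+1}{16k},\qquad w_i=2^{2-2k}\binom{2k-1}{i}.$$
Let $F_u$ use the even indices and $F'_u$ the odd ones. Each has k components, and
$$\varphi(t)-\varphi'(t)=2^{2-2k}e^{-y_0t^2/2}\big(1-e^{-t^2/(16k)}\big)^{2k-1}=O(t^{4k-2}).$$
The two weighted averages of the $y_i$ are therefore equal. The symmetry $i\mapsto2k-1-i$ makes them negatives of each other, so both are zero. Thus both mixtures have mean 0 and covariance I.

For small ε, no estimate is ε-accurate for both mixtures. By Lemma 10 and (6), the divergence between the two transcripts, averaged over u, is $O(n(\ell/d)^{4k-2})$. A successful algorithm makes their statistical distance at least 1/3 for every u. Pinsker's inequality then gives $n=\Omega((d/\ell)^{4k-2})$.

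**Directions chosen adaptively.** Let $(w_i,\sqrt8\,x_i)_{i\le k}$ be the k-point Gauss–Hermite rule, which matches the first $2k-1$ moments of $\mathcal N(0,1)$. Let every $y_i=1/8$. Then $\varphi(t)=1+O(t^{2k})$, and $F_u$ has mean 0 and covariance I.

Let $\mathbb P_u$ be the law of the transcript, including the coins, under $F_u$. Let $\mathbb P_0$ be its law under $\mathcal N(0,I)$. Write $V_t$ for the subspace chosen at step t. The chain rule and Lemma 10 give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le C\sum_{t\le n}\mathbb E_0|P_{V_t}u|^{4k}.$$
The law $\mathbb P_0$ does not involve u. So by (6) and Pinsker's inequality,
$$\mathbb E_uD_{tv}(\mathbb P_0,\mathbb P_u)=O\Big(\sqrt{n(\ell/d)^{2k}}\Big).$$

Suppose that one estimate is ε-accurate for both $F_u$ and $F_{u'}$. Then the component of $F_u$ with the largest $x_i$ is within $2\epsilon$ of a component of $F_{u'}$. Projecting both onto u shows that $|u\cdot u'|>1/2$, provided ε is small in terms of k. Each estimate is therefore accurate for at most a fraction $4/d$ of the directions u.

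The average success probability is thus at most
$$\frac4d+O\Big(\sqrt{n(\ell/d)^{2k}}\Big).$$
For large d, it reaches 2/3 only if $n=\Omega((d/\ell)^{2k})$. ∎

## 7. CONCLUSIONS

For bounded, well-conditioned mixtures at fixed accuracy, the projection method has dimension exponent exactly $4k-2$ without adaptivity ($k\ge2$), and exactly $2k$ with it ($k\ge3$).

Most of the saving needs only two rounds. Running SPAN nonadaptively and then choosing the directions of Section 3.2 from its output uses $O(d^{2k+1}\log^2d)$ samples for $k\ge3$.

Some gaps remain. For $k=2$, our bounds place the adaptive exponent only between 4 and 6. We do not know whether the logarithmic factor is necessary, and we have not tracked the dependence on B, κ and ε.
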